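# Memory and Patience for Learning in Extensive Games: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents that learn well alone can mislead one another when they learn together. This paper determines, up to constant factors, how deep a complete-information extensive game can be before this becomes unavoidable. Every node runs a finite automaton that sees only its owner's reward, is updated only when visited, and must work from every initial state. The games have bounded branching, a fixed set of at least four reward values, no ties in backward induction, and any number of players. Suppose the sub-game perfect equilibrium (SPE) outcome is to be played with long-run frequency $1-\varepsilon$, for all small $\varepsilon$, by automata with $m$ states and no positive transition probability below $\varepsilon^k$. For $k\ge1$ and $m$ above a constant, we prove that the greatest depth for which this is possible is $\Theta((mk)^2)$. There are two parts. 1. We construct a game of depth $O((mk)^2)$ in which any such automata that learn well individually reach the SPE outcome with frequency $O(\varepsilon)$, even if each is designed for its own node. 2. We give one algorithm, the same at every node, that succeeds in all games up to depth $\Omega((mk)^2)$.

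**Categories and Subject Descriptors:** I.2.11 Multiagent systems; I.2.6 Learning. **General Terms:** Algorithms, Theory.

**Keywords:** Extensive games, Learning automata, Finite memory, Lower bounds.

## 1. INTRODUCTION

An agent that learns from its own rewards must occasionally try an action it believes to be inferior. For an agent acting alone, rare trials cost little. In a game tree they cause two further problems. First, the trials of a late mover can mislead an earlier mover. Second, a misled agent seldom enters the sub-game below him, so the agents there get few chances to correct anything. The better each agent is at avoiding apparently inferior actions, the worse the second problem becomes.

Huang and Sycara [12] studied learning in complete-information extensive games (CEGs) with a simple architecture. There is one learner at each node. It is updated only when the node is visited, and it uses only its own action and its owner's reward. They distinguished *individual* convergence, against fixed opponents, from *collective* convergence to the sub-game perfect equilibrium (SPE). Their theorem on MQ-learning asserts that a small exploration rate brings the expected q-values close to the SPE rewards, whatever the initial values. Jehiel and Samet [13] proved convergence for a rule that averages all past rewards. Both rules use infinitely many internal states.

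We ask how far results of this kind can be improved when the learner is arbitrary but its resources are limited. One resource is *memory*, the number $m$ of states. The other is *patience*, the reciprocal of the smallest positive transition probability. We write the patience as $\varepsilon^{-k}$, where $\varepsilon$ is the tolerated frequency of error and $k\ge1$. A rule whose only rare event is exploration with probability about $\varepsilon$ has $k$ about 1. Larger values of $k$ allow slower time scales.

We obtain three results for finite automata in this architecture, required to work from every initial state, with $\varepsilon$ small.

1. **Individual convergence forces collective failure in deep games.** In an explicit game with $O((mk)^2)$ players moving in sequence, individually convergent automata reach the SPE outcome with frequency $O(\varepsilon)$. This holds although that outcome gives every player his highest reward (Theorem 1). Consequently, no fixed finite-state rule whose probabilities are powers of one noise parameter learns the SPE in all games (Corollary 1).

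2. **Patience can replace memory.** For games with bounded branching, finitely many reward values and no ties in backward induction, a number of states independent of the depth $d$ suffices, with patience $\varepsilon^{-O(\sqrt d)}$. Additional states reduce the exponent proportionally (Theorem 2).

3. **The two bounds match.** For these games and $m$ above a constant, the required patience exponent $k\ge 1$ is $\Theta(1+\sqrt d/m)$ (Theorem 3).

The square has a simple explanation. An error lasting $L$ visits at one node can last about $L/\varepsilon$ visits at its parent. An automaton can resist consistent evidence for at most about $\varepsilon^{-mk}$ visits. An error must therefore climb about $mk$ levels before it outlasts every learner, and each of these levels can multiply its probability by as little as $\varepsilon^{mk}$. After that, the error grows by a factor of about $1/\varepsilon$ per level unopposed. It takes about $(mk)^2$ levels to make up the initial loss.

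Sections 2 and 3 define the games and the learners. Section 4 proves the lower bound, Section 5 presents the algorithm, and Section 6 combines them. Section 7 reviews earlier work, and Section 8 lists what remains open.

## 2. EXTENSIVE GAMES WITH COMPLETE INFORMATION

A CEG is a finite rooted tree without chance moves. Each non-leaf node $s$ has an owner, and action $a$ leads from $s$ to the child $\langle s,a\rangle$. Each leaf specifies a reward for every player. The *height* of a node is the length of the longest path from it to a leaf. The *depth* of the game is the height of the root.

We fix integers $B\ge2$ and $K\ge4$. Every node has at most $B$ actions, and rewards lie in $\{0,\dots,K-1\}$. The number of players is unrestricted.

Backward induction assigns a leaf $z(s)$ to each node. For a leaf, $z(s)=s$. Otherwise, let $a^*(s)$ maximize the owner's reward at $z(\langle s,a\rangle)$, and put $z(s)=z(\langle s,a^*(s)\rangle)$. The game is *strict* if the maximizer is unique at every node. It then has a unique SPE, and we call $z(\text{root})$ the *SPE leaf*. The action $a^*(s)$ is *right*, and the other actions at $s$ are *wrong*.

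## 3. LEARNING WITH BOUNDED MEMORY AND PATIENCE

The game is played repeatedly, and one play is an *episode*. Each non-leaf node holds an *automaton* with finitely many states. Its current state $x$ determines its action. If the node is visited and its owner receives reward $r$, the automaton moves to state $x'$ with probability $p(x'\mid x,r)$. If the node is not visited, its state does not change. Different automata randomize independently.

The *patience* of an automaton is the reciprocal of its smallest positive transition probability. A *configuration* lists the states of all the automata. Configurations form a finite Markov chain, so long-run frequencies exist almost surely.

An automaton is *individually $\varepsilon$-convergent* if it solves every problem in which each action pays a fixed reward and one action is strictly best. This means that, from every initial state, the long-run frequency of the other actions is almost surely at most $\varepsilon$.

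The automata on a tree are *collectively $\varepsilon$-convergent* if, for every strict game on that tree and every initial configuration, the long-run frequency of the SPE leaf is almost surely at least $1-\varepsilon$. The automata may depend on the tree and on their positions in it, but not on the owners or the rewards.

For $k\ge1$, let $D(m,k)$ be the supremum of the depths $d$ with the following property. For all sufficiently small $\varepsilon$, every tree of depth at most $d$ carries collectively $\varepsilon$-convergent automata, each with at most $m$ states and patience at most $\varepsilon^{-k}$.

**Remarks:** Convergence from every initial state is the analogue of allowing arbitrary initial q-values. It guarantees that the agents recover if the rewards change without notice.

A learner that randomizes its action fits the model by drawing the action one visit ahead and storing it. This multiplies $m$ by at most $B$ and at most doubles $k$.

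## 4. A GAME IN WHICH INDIVIDUAL CONVERGENCE FORCES FAILURE

The game $G_n$ is a chain of nodes $2n,2n-1,\dots,1$, with root $2n$. Player $i$ owns node $i$ and can *stop* or *go*. An episode is a *success* if everyone goes, and a *failure* otherwise. The rewards of player $i$ are as follows.

| Outcome | $i\le n$ | $i>n$ |
|---|---|---|
| Success | 2 | 2 |
| Player $i$ stops | 1 | 1 |
| A later mover stops | 2 | 0 |
| An earlier mover stops | 0 | 0 |

The game is strict, and in its SPE everyone goes.

**Theorem 1:** Let $k\ge1$ and $\varepsilon\le\min\{1/256,\,1/(8m^3)\}$. Suppose every node of $G_n$ holds an individually $\varepsilon$-convergent automaton with at most $m$ states and patience at most $\varepsilon^{-k}$. The automata may all be different. Then, from every initial configuration, the long-run frequency of success is almost surely at most
$$6\,\varepsilon^{\,n/2-5(mk)^2}.$$

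Put $u=mk$, $q=\varepsilon^u$ and $R=\lfloor1/(4\varepsilon)\rfloor$. Then $R\ge2\varepsilon^{-1/2}$. Any path of at most $m-1$ possible transitions of one automaton has probability at least $\varepsilon^{k(m-1)}\ge2q$. We first show how one node lengthens a run of failures.

**Lemma 1:** Start one of these automata in any state, and pay it 0 for going and 1 for stopping. For an integer $L\ge2m$, the probability that it goes at most $L$ times in its first $RL$ visits is at least $q/2$. If $L\ge2m/q$, the probability is at least $1/2$.

**Proof:** Let $\Omega$ be the set of states from which the expected number of go actions in $RL$ visits is at most $L/4$. Under the stationary law of any recurrent class, this expectation is at most $\varepsilon RL\le L/4$. Hence $\Omega$ meets every recurrent class. From any state, $\Omega$ is therefore reached within $m-1$ steps with probability at least $2q$.

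From a state of $\Omega$, Markov's inequality gives probability at least $1/2$ of going at most $L/2$ times in the next $RL$ visits. Since $m-1\le L/2$, the first claim follows.

The expected time to reach $\Omega$ is at most $m/(2q)$. If $L\ge2m/q$, the expected number of go actions in the first $RL$ visits is thus at most $m/(2q)+L/4\le L/2$. Markov's inequality gives the second claim. □

**Proof of Theorem 1:** We may assume $n\ge10u^2$, since otherwise the bound exceeds 1. Put $w=2m^2$, so that $w\le n$.

Fix a recurrent class of configurations, with stationary law $\mu$. Let $S$ be the set of configurations whose play reaches node $w$, and let $f=\mu(S)$. Every success passes through $w$, so it suffices to bound $f$. Assume $f>0$.

Start the chain from $\mu(\cdot\mid S)$, and let $0=\tau_1<\tau_2<\cdots$ be the episodes that reach $w$. The configuration at each $\tau_i$ has law $\mu(\cdot\mid S)$, and by Kac's formula the mean return time to $S$ is $1/f$. Therefore
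$$E[\tau_{3m}]\le3m/f.\tag{1}$$
We bound the left side from below.

*Step 1: a short run of failures.* Nodes $1,\dots,w$ always receive 2 for going and 1 for stopping. Given the initial configuration, their action sequences, each indexed by that node's own visits, are therefore independent. They are also independent of the random choices of the higher nodes.

By individual convergence, the $\mu$-probability that play stops at a given node $i\le w$ is at most $\varepsilon f$. So the probability of a failure among episodes $\tau_1,\dots,\tau_m$ is at most $mw\varepsilon\le1/4$. These $m$ episodes all succeed exactly when all $w$ action sequences begin with $m$ go actions. Call a configuration *calm* if this event has probability at least $1/2$ from it. By Markov's inequality, the initial configuration is calm with probability at least $1/2$.

Fix a calm initial configuration. The automaton at a node $i\le w$ would eventually stop if going paid 2 and stopping paid 3. Until it first stops, it cannot distinguish that problem from the present one. A shortest path to a stopping state therefore gives a number $c_i\in\{0,\dots,m-1\}$ such that, with probability at least $q$, its sequence begins with $c_i$ go actions followed by a stop.

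Since $w=2m^2$, some $2m$ of these nodes share a value $c$. Let $E_0$ be the event that these nodes begin with $c$ go actions and a stop, while the other nodes $i\le w$ begin with $m$ go actions. By independence and calmness,
$$P(E_0)\ge q^{2m}/2.$$

On $E_0$, the first $c$ visits to $w$ are successes. Each of the $2m$ chosen nodes must then stop once before another success can occur, and an episode contains at most one stop. So the next $2m$ visits to $w$ are failures. Let $t_0=\tau_c+1$, or $t_0=0$ if $c=0$.

*Step 2: the run grows.* Condition on action sequences of nodes $1,\dots,w$ that belong to $E_0$, and on the history before $t_0$. Count visits from $t_0$ onward. Define
$$L_i=2m\quad(w\le i\le n),\qquad L_i=2mR^{\,i-n}\quad(n<i\le2n).$$

For $i>n$, run a copy of automaton $i$ from its state at $t_0$. The copy uses the same random choices as the original, but is paid 0 for going and 1 for stopping. Let $E_i$ be the event that the copy goes at most $L_{i-1}$ times in its first $L_i$ visits. These events are conditionally independent.

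Suppose they all occur. We claim that, for every $i\ge w$, the first $L_i$ visits to node $i$ include at most $2m$ visits to $w$. By Step 1, all of these $L_i$ visits are then failures.

The claim is trivial for $i\le n$. Suppose $i>n$ and it holds for $i-1$. Then the first $L_{i-1}$ go actions of node $i$ all pay 0. On $E_i$, the automaton thus agrees with its copy for $L_i$ visits, and it enters node $i-1$ at most $L_{i-1}$ times during them. This proves the claim. Taking $i=2n$ gives
$$\tau_{3m}\ge\tau_{c+2m+1}\ge2mR^n.$$

*Step 3: the probability of this growth.* The inequality $L_{i-1}<2m/q$ requires $R^{\,i-n-1}<\varepsilon^{-u}$, and hence $i-n-1<2u$. It therefore holds for at most $3u$ indices $i>n$. By Lemma 1, all the events $E_i$ with $i>n$ occur with probability at least $2^{-n}q^{3u}$. Using $m\le u$, we obtain
$$E[\tau_{3m}]\ \ge\ \frac12\cdot\frac{q^{2m}}2\cdot2^{-n}q^{3u}\cdot2mR^n\ \ge\ \frac m2\,\varepsilon^{5u^2-n/2}.$$
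Together with (1), this gives $f\le6\varepsilon^{n/2-5u^2}$. □

Theorem 1 applies to the perturbed rules used in the theory of stochastic stability [19]. Consider two-action automata indexed by $\sigma>0$, with the same states and the same action in each state. Call the family *regular* if each transition probability is either identically zero or $\Theta(\sigma^r)$ for some $r\ge0$. An example is MQ-learning with exploration rate $\sigma$, a fixed learning rate, and q-values rounded to a fixed finite grid.

**Corollary 1:** Suppose a regular family is individually $\varepsilon(\sigma)$-convergent, with $\varepsilon(\sigma)\to0$ as $\sigma\to0$. Then there is an $n$ such that, with this automaton at every node of $G_n$, the long-run frequency of the SPE leaf tends to 0 from every initial configuration.

**Proof:** In each single-agent problem, the recurrent classes do not depend on $\sigma$ once $\sigma$ is small. By the Markov chain tree formula, each stationary probability is a ratio of sums of products of transition probabilities. It is therefore of the exact order of a power of $\sigma$. The errors tend to zero, so for some $b>0$ they are all at most $\sigma^b$ for small $\sigma$.

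Take $\varepsilon=\sigma^b$. The patience is at most $\varepsilon^{-k}$ for a fixed $k\ge1$. Apply Theorem 1 with $n>10(mk)^2$. □

**Remarks:** The equal rewards in $G_n$ are not essential. Suppose the automata read real rewards exactly and satisfy the hypotheses for all rewards in $[0,4]$. For each $r\in\{0,1,2,3\}$, compactness gives distinct reals decreasing to $r$ along which every node's transition matrix converges and keeps one zero pattern. The patience bound gives the limit the same pattern.

For a fixed zero pattern, the stationary laws of the recurrent classes are continuous in the entries. Hence the limit automata satisfy the hypotheses of Theorem 1. By the same continuity, its bound holds for the original automata, with 7 in place of 6, in a small perturbation of $G_n$ where no player has equal rewards at two leaves.

## 5. TEST-AND-REST LEARNING

We now give an algorithm that matches Theorem 1. It gathers exploration into long tests, separated by still longer rests. A node rests on an action only when two sources agree: the latest test, and an *incumbent* action that is revised rarely. A node with a wrong incumbent and correct evidence therefore keeps trying all its actions.

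### 5.1 The algorithm

The parameters are integers $g\ge1$ and $N\ge3$, and a small $\sigma$ whose reciprocal is an integer. Put
$$\eta=\sigma^N,\qquad\delta=\sigma^{2N}.$$

A *$\rho$-timer* tosses one coin per visit, with heads probability $\rho^{1/g}$, and expires when $g$ consecutive heads have appeared. Its length satisfies
$$P(\text{length}\le x)\le\rho x,\qquad P(\text{length}>x)\le(1-\rho)^{\lfloor x/g\rfloor}.\tag{2}$$
The second bound also holds for the remainder of a timer that is already running.

Each node repeats the following *cycle*.

1. **Test.** Play the actions in rotation until a $\delta$-timer expires. The test has a *winner* if every action was tried, each action always returned the same reward, and one action returned strictly more than the others. That action is the winner.

2. **Lottery.** Continue the rotation and toss one coin per visit, with heads probability $\eta^{1/g}$. The lottery is lost at the first tail and won at the $g$-th head. It is thus won with probability $\eta$.

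3. **Decision.** If the winner is the incumbent, *rest*: play the incumbent until a $\sigma\delta$-timer expires. If the winner is another action and the lottery was won, make that action the incumbent and end the cycle without resting. Otherwise, just end the cycle.

The rotation pointer advances at every visit of a test or lottery. It is frozen during rests and is never reset.

The state records the incumbent, the pointer, the phase, and a counter with $g$ values. For each action it also records "untried", "inconsistent" or a reward, and this record is cleared when a test begins. So there are at most $m_0g$ states, where
$$m_0=3B^2(K+2)^B.$$
Each transition uses one coin. For small $\sigma$, the patience is therefore at most $\sigma^{-(2N+1)/g}$.

**Theorem 2:** Let $d+1\le N(N-1)/2$. There are $C$ and $\sigma_0>0$, depending only on $B$, $N$ and $g$, such that the following holds for $\sigma<\sigma_0$. Run Test-and-Rest at every node of a strict game of depth at most $d$, from any configuration. Almost surely, every node $s$ is visited infinitely often, and the long-run fraction of its visits that do not end at $z(s)$ is at most $\sigma\log^C(1/\sigma)$.

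The proof occupies the rest of this section. It grades long blocks of time by how badly play has gone wrong in them, and shows that each further grade is costly to reach. Put
$$\lambda=\lceil\log^2(1/\sigma)\rceil,\quad\ell=\lambda/\delta,\quad T=\delta^{-2},\quad Q=\sigma^{-d-1},\quad H=QT.$$
We write $x\lesssim y$ if $x\le\lambda^Cy$ for all small $\sigma$, with $C$ and the threshold depending only on $B,N,g$. Our inductions have at most $d$ steps, so $C$ may increase at each step. For a finite set $S$ of integers, $\|S\|$ is the least number of intervals of length at most $\ell$ that cover $S$. These intervals can be taken disjoint.

### 5.2 Streams and marks

Time at a node means its own visit count $t=0,1,2,\dots$. The sub-tree rooted at $s$ changes only when $s$ is visited, and its evolution uses only its own randomness. It therefore defines an infinite *stream* of leaves, one per visit, regardless of when the visits occur. A leaf has a constant stream.

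When $s$ plays $a$, it *reads* the next entry in the stream of $\langle s,a\rangle$. Let $y_a(t)\le t$ be the index of the first unread entry just before time $t$.

An entry in the stream of $s$ is a *hit* if it equals $z(s)$, and a *miss* otherwise. Let $U(s)$ be the set of times of misses. We also use the following terms.

- A test is *false* if it has a wrong winner. It is *short* if it lasts fewer than $B^d$ visits.
- A rest is *good* if its action is right, and *bad* otherwise.
- A *slip* is a false test whose lottery is won.

Define the set $M(s)$ of *marked* times recursively. For a leaf it is empty. Otherwise, writing $a^*=a^*(s)$, put $t\in M(s)$ if $t$ lies in a bad rest of $s$ or $y_{a^*}(t)\in M(\langle s,a^*\rangle)$.

**Lemma 2:** At a node of height $h$, any $B^h$ consecutive unmarked times include a hit. After the first cycle, every false test is short or reads a marked entry. Likewise, every test without a right winner is short or reads a miss.

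**Proof:** Any $B$ consecutive times outside bad rests include a play of $a^*$: either one of them is in a good rest, or all are rotation steps. So during $B^h$ consecutive unmarked times, the node reads at least $B^{h-1}$ consecutive unmarked entries of the right child. The first claim follows by induction on the height.

A test that is not short reads at least $B^{d-1}$ consecutive entries of every child. If none is marked, it reads a hit from every child. It can then have a winner only if all rewards seen equal the backward-induction rewards, and in that case the winner is right. If all entries read are hits, the right action wins by strictness. □

Call a run *typical* if, at every node, the cycles that begin before time $H$ have the following properties. The cycle in progress at time 0 is included.

- **(P1)** A test and its lottery together last at most $\ell$ visits. A rest lasts at most $\ell/\sigma$ visits.
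- **(P2)** Any $\lambda$ consecutive tests include one of length at least $1/(2\delta)$. Any $\lambda$ consecutive rests include one of length at least $1/(2\sigma\delta)$.
- **(P3)** Any $1/\delta$ or fewer consecutive tests include at most $\lambda$ short ones.
- **(P4)** In the list of tests with a right winner, any $\lambda/\eta$ consecutive members include one whose lottery is won.

Timer lengths are independent, and each lottery is independent of everything before it. By (2), any one instance of (P1)–(P4) fails with probability $e^{-\Omega(\lambda)}$. For (P3), this is the tail of a binomial variable with mean at most $B^d$. There are only polynomially many instances in $1/\sigma$. Hence, uniformly in the initial configuration, a run is atypical with probability smaller than every power of $\sigma$.

In a typical run, the first cycle ends before time $T$. Also, by (P2), any $\lambda$ consecutive tests read at least $\lfloor1/(2\delta B)\rfloor$ entries of each child. This has two consequences before time $H$.

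- **(F1)** A given interval of $\ell$ entries in a child's stream is read by $\lesssim1$ tests.
- **(F2)** A time interval in which at most $5T$ entries of a given child are read has length $\lesssim T/\sigma$. Indeed, it meets $\lesssim\delta T$ cycles, each of length at most $2\ell/\sigma$.

We also need an elementary fact.

- **(F3)** If two families of disjoint intervals have $x$ and $x'$ members, then at most $x+x'$ pairs, one from each family, intersect.

### 5.3 Levels

At each node, divide $[0,H)$ into *blocks* $[bT,(b+1)T)$, for $0\le b<Q$. We give each block a *level* in $\{0,\dots,N\}$, working upward from the leaves. Blocks of leaves have level 0.

At a non-leaf node $s$, let $\nu(t)$ be the highest level of any block, of any child $\langle s,a\rangle$, that comes within distance $2T$ of $y_a(t)$. The level of block $b$ is the largest of the following numbers:

- **(L1)** $N$, if $b\le1$ or if $\nu(t)=N$ for some $t$ in block $b$;
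- **(L2)** the level of the right child's block containing $y_{a^*}(t)$, for each $t$ in block $b$;
- **(L3)** $\min\{N,\nu(t)+1\}$, for each slip whose test ends at a time $t$ in block $b-1$ or $b$.

Call a block with $b\ge1$ *$j$-fed* if, for all its times $t$ and all actions $a$, the index $y_a(t)$ lies in a block of level at most $j$. Since $y_a$ grows by at most one per visit, we have the following.

- **(F4)** If $\nu(t)\le j$, then the block containing $t$ and its two neighbors are $j$-fed, whenever their indices lie in $\{1,\dots,Q-1\}$.

**Lemma 3:** In a typical run, the following hold at every node $s$ for $j<N$.

(a) A $j$-fed block meets $\lesssim\sigma^{-j}$ false tests.

(b) A block $I$ of level $j$ satisfies $\|M(s)\cap I\|\lesssim\sigma^{-j}$ and $\|U(s)\cap I\|\lesssim\sigma/\delta$. In particular, it contains $\lesssim\sigma T$ misses.

**Proof:** We use induction on the height. Leaves are trivial. In Steps 1–3, let $I$ be a $j$-fed block of $s$. During $I$, each $y_a$ ranges over at most two blocks of its child, and (b) applies to these.

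*Step 1: false tests and bad rests.* By (P2), $I$ meets $\lesssim\delta T=1/\delta$ tests. By (P3), $\lesssim1$ of them are short. At most two are not contained in $I$. By (F1) and the induction hypothesis, $\lesssim\sigma^{-j}$ tests inside $I$ read a marked entry. Lemma 2 now gives (a).

Every bad rest after the first cycle belongs to a cycle with a false test. Using (P1), we obtain
$$I\text{ meets }\lesssim\sigma^{-j}\text{ bad rests, and }\|\text{their union}\|\lesssim\sigma^{-j-1}.\tag{3}$$

*Step 2: all tests.* We show that $I$ meets only $\lesssim\sigma/\delta$ tests. There are three kinds.

Tests without a right winner number $\lesssim\sigma/\delta$. This follows as in Step 1, from Lemma 2, (F1) and the bound on the children's misses.

Tests with a right winner and a right incumbent are followed by rests. By (P2), $I$ meets $\lesssim\sigma\delta T=\sigma/\delta$ rests.

The remaining tests have a right winner and a wrong incumbent. The false tests divide the tests meeting $I$ into $\lesssim\sigma^{-j}$ stretches. Within a stretch the incumbent can change only to the right action, and a wrong incumbent does so as soon as a test with a right winner wins its lottery. By (P4), each stretch contains at most $\lambda/\eta$ tests of this kind. Their total number is therefore
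$$\lesssim\sigma^{-j}/\eta\le\sigma^{1-2N}=\sigma/\delta.$$

*Step 3: misses.* By Step 2, (P1) and (3), the times of $I$ outside good rests are covered by $\lesssim\sigma/\delta$ intervals of length $\ell$. There are thus $\lesssim\sigma T$ such times. For small $\sigma$, it follows that
$$\text{a good rest meets }I.\tag{4}$$

A miss during a good rest is a miss of the right child. The relevant misses of that child are covered by $\lesssim\sigma/\delta$ disjoint intervals of length at most $\ell$. The $\lesssim\sigma/\delta$ good rests read disjoint intervals of the same stream. By (F3), the two families have $\lesssim\sigma/\delta$ intersections, and each is read during at most $\ell$ consecutive times of $s$. Hence
$$\|U(s)\cap I\|\lesssim\sigma/\delta.\tag{5}$$

*Step 4: proof of (b).* Now let $I$ be block $b$, of level $j<N$. By (L1) and (F4), blocks $b-1$ and $b$ are $(N-1)$-fed. So (5) applies to $I$, and only the marks remain to be bounded.

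Suppose a bad rest meets $I$. By (4), a good rest meets block $b-1$. The incumbent changes from right to wrong between these two rests. Hence the test of some slip ends at a time $t$ in block $b-1$ or $b$. By (L3), $\nu(t)\le j-1$, so $I$ is $(j-1)$-fed by (F4). Applying (3) with $j-1$, the bad rests meeting $I$ are covered by $\lesssim\sigma^{-j}$ intervals of length $\ell$.

Whether or not there are bad rests, removing them cuts $I$ into $\lesssim\sigma^{-j}$ intervals. By (L2) and induction, the relevant marks of the right child are covered by $\lesssim\sigma^{-j}$ disjoint intervals of length at most $\ell$. Their preimages under the monotone map $y_{a^*}$ are disjoint time intervals.

By (F3), these two families of time intervals have $\lesssim\sigma^{-j}$ intersections, and the intersections cover the remaining marked times of $I$. Within an intersection, $a^*$ is played at least once in every $B$ visits, and $y_{a^*}$ takes at most $\ell$ values. Its length is therefore at most $B(\ell+1)$. Thus $\|M(s)\cap I\|\lesssim\sigma^{-j}$. □

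### 5.4 High levels are rare

Let $X_j(s)$ be the number of blocks of $s$ with level $j$. Define
$$e_j=\sum_{i=1}^j(N-i),\qquad\text{so that}\qquad e_N=N(N-1)/2.$$

**Lemma 4:** For a node $s$ of height $h$ and any initial configuration,
$$E[X_j(s)]\lesssim Q\sigma^{e_j}\quad(j<N),\qquad E[X_N(s)]\lesssim\sigma^{-h}\,(1+Q\sigma^{e_N}).$$

**Proof:** We use induction on the height. Leaves are trivial, and so is the case $j=0$. Every count that we bound below is at most $H$, so atypical runs contribute less than any power of $\sigma$ to its expectation.

Let $Y_j$ be the sum of $X_j$ over the children of $s$. Let $V_j$ be the number of blocks of $s$ that contain a time with $\nu(t)=j$. The times at which $y_a(t)$ is within $2T$ of a given block of its child form an interval, in which at most $5T$ entries of that child are read. By (F2), this interval meets $\lesssim1/\sigma$ blocks of $s$. So in a typical run
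$$V_j\lesssim Y_j/\sigma.\tag{6}$$

For $j<N$, let $F_j$ count the false tests that end at a time $t\in[T,H)$ with $\nu(t)=j$. Let $W_j$ count the slips among them. By (F4), Lemma 3(a) and (6), a typical run has $F_j\lesssim\sigma^{-j-1}Y_j$.

Whether a test is counted in $F_j$ is determined by the entire evolution of the children's sub-trees and the history of $s$ up to the end of that test. The following lottery is independent of all this. Therefore, without any conditioning on typicality,
$$E[W_j]=\eta\,E[F_j].$$
The induction hypothesis now gives
$$E[W_j]\lesssim\sigma^{N-j-1}\,Q\sigma^{e_j}=Q\sigma^{e_{j+1}}.\tag{7}$$

Next consider levels inherited through (L2). In a typical run, a block of level below $N$ contains at least $T/2$ hits, by Lemma 3(b). It therefore reads at least $T/2$ entries of the right child. Consequently, a given block of that child contains $y_{a^*}(t)$ during at most four such blocks of $s$. Also, each slip affects at most two blocks through (L3). In a typical run we thus have
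$$X_j(s)\le4Y_j+2W_{j-1}\quad(1\le j<N),$$
$$X_N(s)\le2+2V_N+2W_{N-1}.$$
Taking expectations and applying (6), (7) and the induction hypothesis proves both bounds. □

**Proof of Theorem 2:** Since $e_N\ge d+1$ and $Q=\sigma^{-d-1}$, Lemma 4 gives $E[X_N(s)]\lesssim\sigma Q$ at every node. In a typical run, every block of level below $N$ contains $\lesssim\sigma T$ misses. Hence the expected number of misses in the first $H$ entries of the stream of $s$ is $\lesssim\sigma H$, uniformly in the initial configuration.

The configuration of the sub-tree at $s$, indexed by visits to $s$, is a finite Markov chain. Start it from the stationary law of any recurrent class. The bound just proved shows that the stationary probability of a miss is $\lesssim\sigma$. The ergodic theorem gives the almost sure bound from every initial configuration.

Finally, every timer expires almost surely. So a node that is visited infinitely often takes infinitely many rotation steps, and visits every child infinitely often. □

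**Corollary 2:** For every $d$ and all sufficiently small $\varepsilon$, automata with at most $m_0$ states and patience $\varepsilon^{-O(\sqrt d)}$ are collectively $\varepsilon$-convergent on every tree of depth at most $d$.

**Proof:** Take $g=1$, the least admissible $N$, and $\sigma=1/\lfloor\varepsilon^{-2}\rfloor$. □

**Remarks:** The algorithm also handles real rewards in $[0,1]$, provided that in backward induction the right action beats every other action by at least a known $\Delta>0$. Replacing each reward $r$ by $\lfloor r/\Delta\rfloor$ gives a strict game with the same SPE.

## 6. THE SQUARE-ROOT LAW

**Theorem 3:** For all $m\ge14m_0$ and $k\ge1$,
$$\frac{(mk)^2}{980\,m_0^2}\ \le\ D(m,k)\ <\ 26\,(mk)^2.$$
The upper bound holds for every $m$. The lower bound is attained by an algorithm that uses neither the tree nor the node's position in it.

**Proof:** For the upper bound, let $n=\lceil10(mk)^2\rceil+2\le13(mk)^2$. Suppose the tree of $G_n$ carries collectively $\varepsilon$-convergent automata within the stated resources. We first show that each of them is individually $\varepsilon$-convergent.

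Fix a node $i$, and pay its owner any two distinct fixed rewards for going and stopping. Pay every other player 1 if he is reached and goes, and 0 otherwise. This game is strict, and its SPE path uses the better action at $i$. That action is therefore taken in at least a fraction $1-\varepsilon$ of all episodes, and hence of the visits to $i$, from every initial state.

Theorem 1 now bounds the frequency of the SPE leaf in $G_n$ by $6\varepsilon$. For small $\varepsilon$, this contradicts collective convergence. So $D(m,k)<2n\le26(mk)^2$.

For the lower bound, take
$$g=\lfloor m/m_0\rfloor,\qquad N=\lfloor(gk-2)/4\rfloor,\qquad\sigma=1/\lfloor\varepsilon^{-2}\rfloor.$$
Since $gk\ge14$, we have $N\ge3$ and $N\ge gk/7\ge mk/(14m_0)$. Test-and-Rest has at most $m$ states, and its patience is at most $\varepsilon^{-2(2N+1)/g}\le\varepsilon^{-k}$. By Theorem 2, for small $\varepsilon$ its error is below $\varepsilon$ up to depth
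$$N(N-1)/2-1\ \ge\ N^2/5\ \ge\ (mk)^2/(980\,m_0^2).\qquad\square$$

In particular, knowing the tree and assigning a separate time scale to each node increases the attainable depth by at most a factor depending on $B$ and $K$.

## 7. RELATED WORK

The learning architecture and the distinction between individual and collective convergence come from Huang and Sycara [12]. Jehiel and Samet [13], Laslier and Walliser [15], and Pak and Xu [18] proved convergence to, or near, the SPE for reinforcement rules whose state is not restricted to a finite set. Jehiel and Samet also gave a depth-two example in which exploration combined with remembering only the last reward yields the best outcome about half the time. That example is the closest precursor of Theorem 1. The underlying observation, that an underestimated action is seldom sampled again, is the hot stove effect of Denrell and March [4].

Stochastic stability of backward induction has been studied for particular evolutionary processes. Nöldeke and Samuelson [16] showed that other outcomes can survive as mutations vanish. Hart [9], Kuzmics [14] and Gorodeisky [7] obtained the SPE by also letting populations grow. Their agents are informed and updated differently from ours. Theorem 1 concerns every rule in its model, and it drives the frequency of the SPE outcome to zero. We know of no earlier matching bounds that relate memory and patience to depth.

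Chains are a standard source of lower bounds in tree search. Coquelin and Munos [2] and Orseau and Munos [17] used them to show that UCT and related algorithms can be extremely slow. Hou [11] proved a regret lower bound for a class of policies in trees with a common cost, and emphasized that a parent must visit a child for the child to learn. Those results concern the speed of learning, whereas ours concerns play after unlimited time.

Counting the states of a time-invariant learner goes back to Hellman and Cover [3, 10]; see [1] for a survey. In that work the observations are noisy. Here all rewards are deterministic, and the learners themselves produce the noise. Patience as a complexity measure comes from recursive and concurrent games [5, 8]. Long test phases combined with reluctance to change are familiar from payoff-based learning, for example from Foster and Young [6]. Test-and-Rest adds the requirement that test and incumbent agree before a rest, which produces the quadratic exponent in Lemma 4.

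## 8. CONCLUSIONS

We have determined, up to constant factors, the depth to which node-by-node, reward-based finite automata can learn the SPE of strict games from arbitrary initial states. For fixed branching and reward set, $m$ above a constant and $k\ge1$, it is $\Theta((mk)^2)$. Beyond a constant multiple of this depth, there is a game in which individual convergence itself makes the SPE outcome rare.

Several cases remain open. Our hard game uses one player per node, and we do not know the answer for two players. We have not treated automata that observe later moves, or that are updated in episodes in which they are not reached. The range $k<1$ and the best dependence of the constants on $B$ and $K$ are also undetermined.
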